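# Critical growth rates for quantized e-variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a nontrivial testing problem has a pair of least favorable distributions (LFDs), an e-variable needs only two values to have a positive growth rate. Without such a pair, quantization can erase all evidence. We determine exactly how much unconstrained growth rules this out. For any null and a simple alternative, a $k$-valued e-variable with positive growth exists whenever the optimal growth rate exceeds an explicit constant $g_k$, and it can fail to exist at $g_k$. Here $g_2=1$, $g_3=1+\log(2-\sqrt2)$ and $g_k\sim\pi^2/(2k^2)$. We also find the exact boundary for composite alternatives. There, an e-variable bounded by $c$ with growth rate $g$ calls for $\pi\sqrt{2/g}+\log^*c+O(1)$ values in the worst case. For bounded e-variables and large $k$, the worst-case growth that survives quantization is asymptotically $(\sqrt g-\sqrt{g_k})_+^2$ for simple alternatives and $(\sqrt g-2\sqrt{g_k})_+^2$ for composite ones.

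## 1 Introduction

An e-variable for a null $\mathcal P_0$ is a measurable function $E$ of the data, with values in $[0,\infty)$, such that
$$\sup_{P\in\mathcal P_0}\mathbb E_P[E]\le1.$$
Its *growth rate* against an alternative $\mathcal P_1$ is $\inf_{Q\in\mathcal P_1}\mathbb E_Q[\log E]$. Logarithms are natural, and an expectation is $-\infty$ if its negative part diverges. Let $G=G(\mathcal P_0,\mathcal P_1)$ be the supremum of the growth rate over all e-variables. For $k\ge2$, let $G_k$ be the supremum over e-variables taking at most $k$ values. The constant $1$ shows that $0\le G_k\le G$.

Saha and Ramdas (2026) studied this quantization constraint as an instance of their *optimize-then-constrain* principle. When an LFD pair exists, the best two-valued e-variable thresholds the pair's likelihood ratio, and $G>0$ implies $G_2>0$. Their analysis of quantization does not cover problems without an LFD pair. For such problems, one question comes before that of optimality:

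> *How large must the unconstrained growth rate be before some $k$-valued e-variable is guaranteed to grow at all?*

It is not evident that any finite amount is enough, since the null is arbitrary. Our main finding is that *for simple alternatives there is a sharp critical growth rate depending only on $k$, and above it, rounding down the unconstrained solution always works.* For two values, the critical rate is one nat.

### 1.1 Background and related work

The worst-case growth criterion is due to Grünwald et al. (2024). Larsson et al. (2025) identified $G$ as a minimum relative entropy for a simple alternative and any null. Ram et al. (2026) extended this duality to bounded e-variables and arbitrary alternatives. The existence of nontrivial tests and e-variables is studied by Zhang et al. (2024) and Larsson et al. (2026). These results do not say how many values are needed at a given growth rate.

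Quantization for testing is well understood for simple hypotheses (Tsitsiklis, 1993; Bhatt et al., 2021), and for classes with an LFD pair in the sense of Huber and Strassen (1973); see Veeravalli et al. (1994). For two discrete distributions at squared Hellinger distance $h^2$, Pensia et al. (2023, Corollary 3.4) show that two levels lose at most a factor $O(\log(4/h^2))$. Logarithmically many levels lose only a constant factor. They use LFDs to extend this to contamination neighborhoods. We remove the LFD assumption, and the number of levels required becomes polynomial.

The closest mathematical precedent is in auction theory. Using a random price, Tamuz (2013) proved that
$$\sup_{t>0}\,t\,\mathbb P(X>t)\ge\exp(\mathbb E[\log X]-1),$$
with equality for the equal-revenue distribution. This is the case $k=2$ of Theorem 3.1. We obtain the sharp constant and an extremal distribution for every $k$.

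The proofs also borrow several standard ideas:

- affine domination of e-variables for a mean constraint (Clerico, 2025);
- randomly shifted grids, as in dithering (Gray and Neuhoff, 1998);
- comparison arguments for the equation $y'(\tau)=-ay(\tau-1)$ (Győri and Ladas, 1991);
- slow passage of an iteration through a bottleneck (Pomeau and Manneville, 1980).

The versions needed here are proved in the appendix.

### 1.2 Contribution

1. **Simple alternatives.** Theorem 3.2 gives the exact critical growth rate $g_k$ for every $k$. In the worst case, a problem with growth rate $g$ needs $\pi/\sqrt{2g}+O(1)$ values.
2. **Composite alternatives.** No finite critical rate exists, but Theorem 4.1 gives the exact boundary once the e-variable is bounded by $c$. The number of values doubles and acquires an additive term $\log^*c$.
3. **Retained growth.** Theorem 5.1 shows that, in the worst case, quantization asymptotically subtracts a fixed amount from the square root of the growth rate.

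The positive results are all obtained by post-processing, while the matching negative results apply to every $k$-valued e-variable. Optimize-then-constrain is therefore optimal in the worst case, even without LFDs. On an individual problem it can fail completely (Proposition 6.1).

**Outline.** Section 2 reduces the problem to staircase functions. Sections 3 and 4 treat simple and composite alternatives, and Section 5 computes the retained growth. Section 6 discusses limitations and Section 7 concludes. Proofs are in the appendices.

## 2 Staircase e-variables

A *$k$-grid* is a set $t\subset[0,\infty)$ of at most $k$ points that contains $0$. Write $\lfloor x\rfloor_t$ for the largest point of $t$ not exceeding $x$. A *$k$-staircase* is a function
$$\psi_{\lambda,t}(x)=1-\lambda+\lambda\lfloor x\rfloor_t,\qquad\lambda\in[0,1],$$
where $t$ is a $k$-grid. For a nonnegative random variable $X$, define
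$$R_k(X)=\sup_{k\text{-grids }t}\mathbb E\lfloor X\rfloor_t.$$

For $c\in(1,\infty)$, let $\mathcal M_c$ be the set of distributions on $[0,c]$ with mean at most one. Define $\mathcal M_\infty$ likewise on $[0,\infty)$. These mean classes will turn out to be the hardest nulls.

**Proposition 2.1.**

*(i) If $E$ is an e-variable, so is $\psi_{\lambda,t}(E)$. If $\inf_{Q\in\mathcal P_1}\mathbb E_Q\lfloor E\rfloor_t>1$, then $\psi_{\lambda,t}(E)$ has positive growth rate for all small $\lambda>0$.*

*(ii) For $c\in(1,\infty]$, every e-variable for $\mathcal M_c$ with at most $k$ values is dominated pointwise by a $k$-staircase.*

*(iii) If $X\sim Q^\circ$ takes values in the sample space of $\mathcal M_c$ and $R_k(X)\le1$, then $G_k(\mathcal M_c,\{Q\})\le D_{\rm KL}(Q\|Q^\circ)$ for every $Q$.*

## 3 Simple alternatives

Proposition 2.1 leads us to compare $R_k(X)$ with $\mathbb E[\log X]$. The comparison is governed by a delay equation. For $a\ge0$, set $f_a(\tau)=0$ for $\tau<0$ and
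$$f_a(\tau)=\sum_{0\le j\le\tau}\frac{(-a)^j(\tau-j)^j}{j!},\qquad\tau\ge0.$$
This function equals $1$ on $[0,1]$, is continuous on $[0,\infty)$, and satisfies
$$f_a'(\tau)=-af_a(\tau-1),\qquad\tau>0,\ \tau\ne1.\tag{1}$$
Let $a_k$ be the smallest positive root of the polynomial $a\mapsto f_a(k)$, and define
$$g_k=1+\log a_k.$$

| $k$ | $f_a(k)$ | $g_k$ |
|---|---|---|
| 2 | $1-a$ | $1$ |
| 3 | $1-2a+a^2/2$ | $1+\log(2-\sqrt2)\approx0.465$ |
| 4 | $1-3a+2a^2-a^3/6$ | $\approx0.270$ |
| 5 | $1-4a+9a^2/2-4a^3/3+a^4/24$ | $\approx0.177$ |

The appendix shows that $a_k$ exists and that $f=f_{a_k}$ is positive on $[0,k)$. Let $T$ have density proportional to $f(\tau)f(k-1-\tau)$ on $[0,k-1]$, and put
$$X_k=\frac{a_kf(T)}{f(T+1)}.$$
Denote the law of $X_k$ by $Q_k$. For example, $Q_2$ has density $x^{-2}$ on $[1,\infty)$.

**Theorem 3.1.** *For every $k\ge2$ and every nonnegative random variable $X$,*
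$$R_k(X)\ge\exp\big(\mathbb E[\log X]-g_k\big).$$
*Equality holds for $X_k$, which satisfies $R_k(X_k)=1$ and $\mathbb E[\log X_k]=g_k$.*

The main result follows from this inequality.

**Theorem 3.2.** *Let $k\ge2$.*

*(i) For any null $\mathcal P_0$ and simple alternative $Q$, if $G>g_k$ then $G_k>0$. More precisely, for every e-variable $E$ with $\mathbb E_Q[\log E]>g_k$, some $k$-staircase $\psi$ satisfies $\mathbb E_Q[\log\psi(E)]>0$.*

*(ii) For testing $\mathcal M_\infty$ against $Q_k$, we have $G=g_k$ and $G_k=0$.*

For $k=2$, the theorem has a classical reading. If $G$ exceeds one nat, some event $A$ satisfies $Q(A)>\sup_{P\in\mathcal P_0}P(A)$. That is, there is a nonrandomized test whose power exceeds its size. At exactly one nat, no such test need exist.

The critical rates have simple two-sided bounds. Define
$$\gamma(\omega)=1-\omega\cot\omega+\log\frac{\omega}{\sin\omega}=\frac{\omega^2}2+O(\omega^4).$$

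**Proposition 3.3.** *For every $k\ge2$, we have $\gamma\big(\frac\pi{k+1}\big)<g_k<\gamma\big(\frac\pi k\big)$.*

Thus $g_k$ decreases strictly, and $g_k\sim\pi^2/(2k^2)$. The least $k$ with $g_k<g$ is $\pi/\sqrt{2g}+O(1)$.

## 4 Generalization to composite alternatives

The grid in Theorem 3.2 is built from quantiles under $Q$, so a composite alternative needs a different construction. Fix $1<c<\infty$ and $0<g<\log c$. Let $\mathcal C(g,c)$ be the class of all problems $(\mathcal P_0,\mathcal P_1)$ admitting an e-variable $E\le c$ with growth rate at least $g$. One member is the problem of testing $\mathcal M_c$ against
$$\mathcal A_{g,c}=\{Q\text{ on }[0,c]:\mathbb E_Q[\log X]\ge g\},$$
where $X$ is the observation.

For $\theta>0$, consider the increasing sequence
$$x_0=0,\qquad x_{i+1}=\exp\big(g+\theta(x_i-1)\big),\tag{2}$$
and put $c_k(g)=\sup_{\theta>0}x_k$. Let $\log^*c$ be the number of times the logarithm must be applied to $c$ to reach a value at most one.

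**Theorem 4.1.** *For every $k\ge2$, the number $c_k(g)$ is finite, and the following hold.*

*(i) If $c<c_k(g)$, every problem in $\mathcal C(g,c)$ has $G_k>0$. A $k$-staircase depending only on $(g,c,k)$, applied to $E$, has positive growth rate.*

*(ii) If $c\ge c_k(g)$, the problem $(\mathcal M_c,\mathcal A_{g,c})$ has $G=g$ and $G_k=0$.*

*(iii) Uniformly over $0<g\le1$ and $c\ge e^3$, the least $k$ with $c<c_k(g)$ equals*
$$\pi\sqrt{2/g}+\log^*c+O(1).$$

By (ii), no growth rate by itself guarantees that $k$ values suffice against a composite alternative. By (iii), the dependence on the bound $c$ is nevertheless very weak. For fixed $c$ and small $g$, a composite alternative doubles the worst-case number of values, which costs one additional bit.

## 5 Growth retained after quantization

Let $\Gamma_k(g,c)$ be the infimum of $G_k$ over $\mathcal C(g,c)$. Let $\Gamma_k^{\rm sim}(g,c)$ be the infimum over the members of $\mathcal C(g,c)$ with a simple alternative. The next theorem describes the whole transition from losing all the growth to keeping nearly all of it.

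**Theorem 5.1.** *Fix $c\in(1,\infty)$ and $s>0$. Then*
$$\lim_{k\to\infty}\frac{\Gamma_k^{\rm sim}(s^2g_k,c)}{g_k}=(s-1)_+^2,\qquad\lim_{k\to\infty}\frac{\Gamma_k(s^2g_k,c)}{g_k}=(s-2)_+^2.$$
*In both cases, the lower bound is achieved by applying a $k$-staircase to the given bounded e-variable.*

Suppose one wants to keep a fraction $p\in(0,1)$ of a small growth rate $g$. For simple alternatives, the worst-case number of values is
$$(1+o(1))\,\frac{\pi}{(1-\sqrt p)\sqrt{2g}}.$$
For composite alternatives it is twice as large.

## 6 Discussion

**Randomization.** As in Saha and Ramdas (2026), a quantized e-variable here is a function of the data alone. This matters. With an independent uniform variable, an e-variable bounded by $c$ can be rounded to $\{0,c\}$ without changing its mean (Xu and Ramdas, 2023). Two values then preserve positivity of the growth rate, by Proposition 2.1(i). Our results say exactly when such randomness can be dispensed with in the worst case. An atomless alternative is no substitute for it, since $Q_k$ is atomless.

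**Counterexamples on finite sample spaces.** Saha and Ramdas give an example without LFDs in which a scaled truncation of the log-optimal e-variable is suboptimal under a boundedness constraint. The better e-variable in that example is still a function of the log-optimal one. Under quantization, a stronger failure is possible, all the way up to the critical rate.

**Proposition 6.1.** *Let $k\ge2$ and $0<g<g_k$. Each of the following occurs for some problem with a finite sample space, finitely many null distributions, a simple alternative of full support, and $G>g$.*

*(i) $G_k=0$.*

*(ii) $G_2>0$ and the log-optimal e-variable $E^*$ is unique, but no e-variable of the form $\psi(E^*)$ with at most $k$ values has positive growth rate. Here $\psi$ is arbitrary.*

## 7 Conclusion

Without least favorable distributions, quantized e-variables exhibit a threshold phenomenon. We located the threshold exactly for simple and composite alternatives, and showed that post-processing attains it. The formula for the retained growth is asymptotic and assumes a fixed bound $c$. Its exact counterpart for finite $k$ remains open.

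## A Omitted proofs

### A.1 Omitted proofs from Section 2

**Proof of Proposition 2.1.** (i) Validity follows from $\psi_{\lambda,t}(E)\le1-\lambda+\lambda E$. Let $\delta>0$ and $M<\infty$ satisfy $\inf_Q\mathbb E_Q\lfloor E\rfloor_t\ge1+\delta$ and $|\lfloor E\rfloor_t-1|\le M$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the growth rate is at least $\lambda\delta-\lambda^2M^2$ for $\lambda\le1/2$.

(ii) Point masses show that $E(x)\le1$ for $x\le1$. For $x<1<x'$, the mean-one law on $\{x,x'\}$ gives
$$\frac{E(x')-1}{x'-1}\le\frac{1-E(x)}{1-x}.$$
Let $\lambda$ be the infimum of the right side over $x\in[0,1)$. Then $\lambda\in[0,1]$, and $E(x)\le1-\lambda+\lambda x$ everywhere.

The infima of the level sets of $E$ form a $k$-grid $t$. Taking the infimum in the last bound over the level set containing $x$ gives $E(x)\le\psi_{\lambda,t}(x)$.

(iii) By (ii), every e-variable $E$ for $\mathcal M_c$ with at most $k$ values has $\mathbb E_{Q^\circ}[E]\le1$. Gibbs' inequality gives $\mathbb E_Q[\log E]\le D_{\rm KL}(Q\|Q^\circ)$. ∎

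### A.2 Omitted proofs from Section 3

**Proof of Theorem 3.1.**

**Step 1: The root $a_k$.** Let $a$ be the infimum of those $a'>0$ for which $f_{a'}$ vanishes somewhere in $[0,k]$. We have $f_1(2)=0$, and $f_0=1$ on $[0,k]$. Joint continuity in $(a',\tau)$ therefore shows that $a\in(0,1]$, that $f_a\ge0$ on $[0,k]$, and that $f_a$ has a zero there.

At its first zero $\tau_0>1$, the derivative $-af_a(\tau_0-1)$ is negative. This forces $\tau_0=k$. Hence $a=a_k$, and $f=f_a$ is positive and nonincreasing on $[0,k)$.

**Step 2: Identities for $X_k$.** Put $m=k-1$. The density of $T$ is $h(\tau)=f(\tau)f(m-\tau)/Z$, where $Z$ is a normalizing constant. It vanishes outside $[0,m]$. For $\tau\in[0,m)$, define
$$H(\tau)=\mathbb P(\tau\le T<\tau+1),\qquad r(\tau)=\frac{af(\tau)}{f(\tau+1)},$$
and set $r=0$ on $(-\infty,0)$. Thus $X_k=r(T)$.

By (1), the function $f(\tau+1)f(m-\tau)/(aZ)$ has derivative $h(\tau+1)-h(\tau)$ at all but finitely many points of $(0,m)$. It is continuous on $[0,m]$ and vanishes at $m$, so it equals $H$. Consequently,
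$$r(\tau)H(\tau)=h(\tau).\tag{3}$$
Also $(\log f)'(u+1)=-r(u)$, which gives
$$\log r(\tau)=\log a+\int_{\tau-1}^\tau r(u)\,du.\tag{4}$$
By Tonelli's theorem, (3) and (4) imply
$$\mathbb E[\log X_k]=\log a+\int_0^mrH=g_k,\qquad\mathbb E[1/X_k]=\int_0^mH=\mathbb E[\min(T,1)].\tag{5}$$

**Step 3: The inequality.** Since $T$ has a density, we may realize $X$ as $q(T)$ with $q$ nondecreasing on $(0,m)$. For $\theta\in(0,1)$, consider the $k$-grid
$$t=\{0,q(\theta),q(\theta+1),\dots,q(\theta+m-1)\}.$$
On the event $\{\theta+i\le T<\theta+i+1\}$, we have $\lfloor X\rfloor_t\ge q(\theta+i)$. Let $\xi:[0,\infty)\to[0,\infty)$ be nondecreasing. Averaging over $\theta$ and using (3) gives
$$\sup_{k\text{-grids }t}\mathbb E[\xi(\lfloor X\rfloor_t)]\ge\int_0^m\xi(q(\tau))H(\tau)\,d\tau=\mathbb E\left[\frac{\xi(X)}{X_k}\right].\tag{6}$$
Take $\xi(x)=x$. Jensen's inequality and (5) yield $R_k(X)\ge\exp(\mathbb E[\log X]-g_k)$.

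**Step 4: The function $r$ increases.** It is continuous on $[0,m)$. By (4),
$$r'(\tau)=r(\tau)\big(r(\tau)-r(\tau-1)\big)\qquad\text{for }\tau\in(0,m)\setminus\{1\}.$$
In particular, $r$ increases strictly on $[0,1)$. Let $[0,\tau_*)$ be the largest such interval on which it increases strictly. If $\tau_*<m$, then $r(\tau_*)>r(\tau_*-1)$, so $r'>0$ just to the right of $\tau_*$. This contradicts maximality. Since $f(k)=0$, the function $r$ is an increasing bijection from $[0,m)$ onto $[a,\infty)$.

**Step 5: No grid gives $X_k$ a rounded mean above one.** For $u\in[0,m+1)$, put
$$\varphi(u)=r(u-1)h(u)=af(u-1)f(m-u)/Z.$$
By Step 4, $r(\sigma)-r(u-1)$ is nonnegative for $u\le\sigma+1$ and nonpositive afterwards. Hence, for $0\le\sigma<\tau\le m$,
$$\begin{aligned}r(\sigma)\,\mathbb P(\sigma\le T<\tau)-\int_\sigma^\tau\varphi&=\int_\sigma^\tau\big(r(\sigma)-r(u-1)\big)h(u)\,du\\&\le\int_\sigma^{\sigma+1}\big(r(\sigma)-r(u-1)\big)h(u)\,du=:\kappa(\sigma).\end{aligned}\tag{7}$$
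Equality holds when $\tau=\min(\sigma+1,m)$.

By (3), $\kappa(\sigma)=h(\sigma)-\int_\sigma^{\sigma+1}\varphi$. By (1), $h'(\sigma)=\varphi(\sigma+1)-\varphi(\sigma)$ at all but finitely many points. So $\kappa$ is constant on $[0,m)$, and it is nonnegative.

Now take any $k$-grid with at least one positive point. Points in $(0,a)$ can be raised to $a$ without lowering the rounded mean. We may thus write its positive points as $r(\tau_1)<\dots<r(\tau_j)$, with $j\le m$. Set $\tau_{j+1}=m$ and sum (7) over consecutive pairs:
$$\mathbb E\lfloor X_k\rfloor_t\le j\kappa+\int_{\tau_1}^m\varphi\le m\kappa+\int_0^m\varphi=:S.$$
Since $\varphi=0$ on $[0,1)$, equality holds when $j=m$ and $\tau_i=\theta+i-1$, for every $\theta\in(0,1)$. Averaging these equalities over $\theta$ gives $S=\int_0^mrH=1$. Hence $R_k(X_k)=1$. ∎

**Proof of Theorem 3.2.** If $\mathbb E_Q[\log E]>g_k$, Theorem 3.1 supplies a $k$-grid with $\mathbb E_Q\lfloor E\rfloor_t>1$. Proposition 2.1(i) then proves (i).

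For (ii), Proposition 2.1(iii) with $Q=Q^\circ=Q_k$ gives $G_k=0$. By (i), it follows that $G\le g_k$. The identity function is an e-variable with growth rate $g_k$, so $G=g_k$. ∎

**Proof of Proposition 3.3.** Write $a=a_k$, and let $y$ solve $y'(\tau)=-ay(\tau-1)$ on $\mathbb R$. Integrating the derivative of $u\mapsto y(u)f(L-u)$ over $[\sigma,L]$ gives
$$y(L)=y(\sigma)f(L-\sigma)-a\int_{\sigma-1}^\sigma y(u)f(L-1-u)\,du.\tag{8}$$
Take $\sigma=1$ and $L=k+1$. Since $f(k)=0$, any solution that is positive on $(0,1)$ has $y(k+1)<0$.

If $a\le1/e$, the equation $ze^z=-a$ has a real root, and $e^{z\tau}$ is a positive solution. Therefore $a>1/e$, that is, $g_k>0$.

The map $\gamma$ is an increasing bijection from $(0,\pi)$ onto $(0,\infty)$. Choose $\omega$ with $\gamma(\omega)=g_k$, and put $\mu=\omega\cot\omega$. Then $z=-\mu+i\omega$ satisfies $ze^z=-a$, so
$$y(\tau)=e^{-\mu\tau}\sin(\omega\tau)$$
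is a solution. It is positive on $(0,1)$, so its first positive zero $\pi/\omega$ is less than $k+1$.

With $\sigma=0$, identity (8) reads
$$y(L)=a\int_{-1}^0|y(u)|\,f(L-1-u)\,du.\tag{9}$$
This is positive for $0<L\le k$, so $\pi/\omega>k$. ∎

### A.3 Omitted proofs from Section 4

We need two lemmas, which are used again for Section 5.

**Lemma A.1.** *Let $0<g<\log c$. Suppose that $F$ is bounded and measurable, and that $\mathbb E_Q[F]\ge v$ for all $Q\in\mathcal A_{g,c}$. Then some $\beta\ge0$ satisfies $F(x)\ge v+\beta(\log x-g)$ for all $x\in(0,c]$.*

*Proof.* Point masses give $F\ge v$ on $[e^g,c]$. For $0<x<e^g<x'\le c$, the law on $\{x,x'\}$ with logarithmic mean $g$ gives
$$\frac{v-F(x)}{g-\log x}\le\frac{F(x')-v}{\log x'-g}.$$
Take $\beta$ to be the infimum of the right side. ∎

For $\beta\in(0,1)$, let $F_\beta(w)=\beta^{-1}\log(1-\beta+\beta e^w)$, and let $F_0(w)=e^w-1$. This family is jointly smooth in $(\beta,w)$. Each member is increasing and strictly convex, with $F_\beta(0)=0$, $F_\beta'(0)=1$ and $F_\beta''(0)=1-\beta$.

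**Lemma A.2.** *Fix $\varepsilon\in(0,1)$. Let $\beta\in[0,1-\varepsilon]$, $\eta\in(0,1]$, and $-w_1,b\in[\varepsilon,1/\varepsilon]$. Define $w_{i+1}=\eta+F_\beta(w_i)$. The first index $n$ with $w_n>b$ satisfies*
$$n=\pi\sqrt{\frac{2}{(1-\beta)\eta}}+O_\varepsilon(1).$$

*Proof.* All implicit constants depend only on $\varepsilon$. The step size is $d(w)=\eta+F_\beta(w)-w\ge\eta$, and $w_1,\dots,w_n$ lie in a fixed compact interval. On that interval, $d(w)\asymp\eta+w^2$, $d'(w)^2=O(d(w))$ and $d''(w)=O(1)$.

For $w=w_i$ with $i<n$ and $u\in[0,1]$, Taylor's theorem gives
$$\rho(u):=\frac{d(w+u\,d(w))}{d(w)}=1+u\,d'(w)+O(d(w)).$$
By convexity, $\rho(u)\ge\min(1,F_\beta'(w))$, which is bounded away from zero. Therefore
$$\int_{w_i}^{w_{i+1}}\frac{dx}{d(x)}+\frac12\log\frac{d(w_{i+1})}{d(w_i)}=\int_0^1\frac{du}{\rho(u)}+\frac12\log\rho(1)=1+O(w_{i+1}-w_i).$$
Sum over $i<n$. The logarithms telescope, and $d\asymp1$ outside $(-\varepsilon,\varepsilon)$. Hence
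$$n=\int_{-\varepsilon}^\varepsilon\frac{dx}{d(x)}+O(1).$$

Put $D(x)=\eta+(1-\beta)x^2/2$. Then $d\asymp D$ and $d=D+C_\beta x^3+O(x^4)$ with $C_\beta$ bounded. It follows that
$$1/d=1/D-C_\beta x^3/D^2+O(1).$$
The odd term integrates to zero. The integral of $1/D$ over $[-\varepsilon,\varepsilon]$ is $\pi\sqrt{2/((1-\beta)\eta)}+O(1)$. ∎

**Proof of Theorem 4.1.** For $\theta\ge2(g+\log2)$, the map in (2) sends $[0,1/2]$ into itself. Since $x_k$ is continuous in $\theta\ge0$, the supremum $c_k(g)$ is finite.

**Part (i).** By continuity, there are $\theta>0$ and $g'\in(0,g)$ such that (2), with $g'$ in place of $g$, gives $x_k>c$. Let $t=\{x_0,\dots,x_{k-1}\}$. Every $x\in(0,c]$ lies in some $[x_i,x_{i+1})$ with $i<k$, so
$$\log x<g'+\theta(\lfloor x\rfloor_t-1).$$
Thus $\mathbb E_Q\lfloor E\rfloor_t\ge1+(g-g')/\theta$ for all $Q\in\mathcal P_1$. Apply Proposition 2.1(i), whose proof gives a choice of $\lambda$ depending only on this margin and on $t$.

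**Part (ii).** The identity function has growth rate at least $g$. Conversely, the mean-one law on $\{0,e^g\}$ forces $E(e^g)\le e^g$ for every e-variable, and the point mass at $e^g$ belongs to $\mathcal A_{g,c}$. Hence $G=g$.

Suppose that $G_k>0$. By Proposition 2.1(ii) and $\log z\le z-1$, there are a $k$-grid $t\subset[0,c]$ and $\delta>0$ with $\mathbb E_Q\lfloor X\rfloor_t\ge1+\delta$ throughout $\mathcal A_{g,c}$. Lemma A.1 gives
$$\lfloor x\rfloor_t\ge1+\delta+\beta(\log x-g),\qquad0<x\le c.$$
Small values of $x$ force $\beta>0$. Put $\theta=1/\beta$, and list the grid as $0=t_0<\dots<t_{j-1}$, with $j\le k$.

Letting $x\uparrow t_{i+1}$ gives $t_{i+1}\le\exp(g+\theta(t_i-1))$. By induction, $t_i\le x_i$. Taking $x=c$ now gives $c<x_j\le c_k(g)$, a contradiction.

**Part (iii).** The substitution $w_i=\log(\theta x_i)$ turns (2) into
$$w_1=\eta-1,\qquad w_{i+1}=\eta+F_0(w_i),\qquad\eta=g-(\theta-1-\log\theta)\le g.$$
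Let $N(b)$ be the first index with $w_i>b$ when $\eta=g$. Let $K$ be the least $k$ with $c<c_k(g)$. Choosing $\theta=1$ shows that $K\le N(\log c)$.

Conversely, suppose that $x_k>c\ge e^3$ for some $\theta$. If $\eta\le0$, then all $w_i\le0$, so $x_k\le e^{g+1}\le e^2$. Thus $\eta>0$, which forces $\theta>e^{-2}$ and $w_k>\log c-2$. The iterates increase with $\eta$, so
$$N(\log c-2)\le K\le N(\log c).$$

For $g\le1/2$, Lemma A.2 gives $N(1)=\pi\sqrt{2/g}+O(1)$. This also holds for $g>1/2$, since each step then exceeds $1/2$.

At index $N(1)$, the iterate lies in $(1,e]$. From then on $w_{i+1}\le e^{w_i}$. After one further step $w_i>e-1$, and so $w_{i+1}-1\ge e^{w_i}-2\ge e^{w_i-1}$. These two comparisons give $N(b)=N(1)+\log^*b+O(1)$ for $b\ge1$, which completes the proof. ∎

### A.4 Omitted proofs from Section 5

Recall that $X_k\ge a_k>1/e$.

**Lemma A.3.** *As $k\to\infty$, we have $\mathbb E[1/X_k]=1-O(k^{-3})$. For every $\delta\in(0,1)$,*
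$$\mathbb E\big[(1+|\log X_k|)\,\mathbf 1\{|X_k-1|>\delta\}\big]=O_\delta(k^{-3}).\tag{10}$$
*If $\Phi$ is bounded and measurable on $[1/e,\infty)$, and $\Phi(1+z)=\Phi(1)+\alpha_1z+\alpha_2z^2+o(z^2)$, then*
$$\mathbb E[\Phi(X_k)]=\Phi(1)+2(\alpha_1+\alpha_2)g_k+o(g_k).\tag{11}$$

*Proof.* We use the notation of Appendix A.2.

**Step 1: The density of $T$.** Let $B=a\int_{-1}^0|y|$. Since $f$ is nonincreasing on $[0,k]$, identity (9) gives $f(L)\le y(L)/B\le f(L-1)$ for $L\in[1,k]$. Hence
$$y(\tau+1)\le Bf(\tau)\le y(\max(\tau,1)),\qquad0\le\tau\le m.$$
Recall that $k<\pi/\omega<k+1$, so $\mu\in(0,1)$. Put $\Delta=\min(\tau,m-\tau)$. The quantity $B^2e^{\mu m}f(\tau)f(m-\tau)$ is therefore at most $\omega^2(\Delta+2)^2$. For large $k$, it is at least a positive absolute constant on the middle third of $[0,m]$. Normalizing gives
$$h(\tau)=O\big((\Delta+2)^2/k^3\big).\tag{12}$$
The claim about $\mathbb E[1/X_k]$ now follows from (5).

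**Step 2: The tails.** For $u\in[1,k-\frac12]$, equation (1) gives
$$0\le f(u+\tfrac12)\le f(u)-\tfrac a2f(u-\tfrac12).$$
Thus $f(u-\frac12)\le2f(u)/a$, which also holds for $u\in[\frac12,1]$. It follows that $r\le4e$ on $[0,m-\frac12]$.

For $\tau\in[m-\frac12,m)$, we have $f(\tau+1)=a\int_\tau^mf\ge a(m-\tau)f(m)$. Hence $r(\tau)\le2e/(m-\tau)$ there.

By (4) and monotonicity, $r(\tau+1)\ge e^{r(\tau)-1}$ for $0\le\tau<m-1$. Whenever $|r(\tau)-1|>\delta$, the increment $r(\tau+1)-r(\tau)$ is therefore at least a positive constant depending only on $\delta$.

Since $r$ is increasing and bounded by $4e$ on $[0,m-\frac12]$, the set $\{|r-1|>\delta\}$ lies within distance $O_\delta(1)$ of $\{0,m\}$. The bounds on $r$ show that the integral of $1+|\log r|$ over this set is $O_\delta(1)$. Together with (12), this proves (10).

**Step 3: The expansion.** Put $A=2(\alpha_1+\alpha_2)$, and write
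$$\Phi(x)=\Phi(1)+A\log x+(A-\alpha_1)(1/x-1)+\Psi(x).$$
Then $\Psi(1+z)=o(z^2)$. For each $\varepsilon>0$, there are $\delta$ and $C$ such that, on $[1/e,\infty)$,
$$|\Psi(x)|\le\varepsilon(\log x+1/x-1)+C(1+|\log x|)\mathbf 1\{|x-1|>\delta\}.$$
Take expectations, using (5), (10) and $k^{-3}=o(g_k)$. Letting $\varepsilon\downarrow0$ proves (11). ∎

**Proof of Theorem 5.1.** Write $g=s^2g_k$ and $\ell_\lambda(x)=\log(1-\lambda+\lambda x)$. Let $\mathrm{kl}(p\|\lambda)$ denote the relative entropy between Bernoulli laws. The lower bounds are trivial when the claimed limit is zero.

**Step 1: Lower bound for simple alternatives.** Let $s>1$ and $\lambda=1-1/s$. Let $E\le c$ be an e-variable with $\mathbb E_Q[\log E]\ge g$. Couple its law under $Q$ with $X_k$ as in (6), and take $\xi=\ell_\lambda-\log(1-\lambda)$. By Lemma A.3,
$$\sup_t\mathbb E_Q[\ell_\lambda(\lfloor E\rfloor_t)]\ge\mathbb E[\ell_\lambda(E)/X_k]-O(k^{-3}).$$

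The weighted arithmetic–geometric mean inequality gives $\ell_\lambda(u)\ge p\log u-\mathrm{kl}(p\|\lambda)$ for $p\in(0,1)$. Use $p=\lambda x$ when $x<1/\lambda$, and $\ell_\lambda\ge\log(1-\lambda)$ otherwise. For $u\in(0,c]$, this yields $\ell_\lambda(u)/x\ge\lambda\log u+\Phi(x)$, where
$$\Phi(x)=\begin{cases}-\mathrm{kl}(\lambda x\|\lambda)/x,&x<1/\lambda,\\ \log(1-\lambda)-\lambda\log c,&x\ge1/\lambda.\end{cases}$$
This function is bounded on $[1/e,\infty)$, and $\Phi(1+z)=-(s-1)z^2/2+o(z^2)$. By (11), uniformly over the problem,
$$G_k\ge\lambda s^2g_k-(s-1)g_k-o(g_k)=\big((s-1)^2-o(1)\big)g_k.$$

**Step 2: Upper bound for simple alternatives.** Fix $\sigma>\max(s,1)$, and put
$$J(x)=1+\sigma(x-1),\qquad V=\min\{c,\max\{\tfrac12,J(X_{k+1})\}\}.$$
Given a $k$-grid $t$, keep its points in $[\frac12,c]$ and add the point $\frac12$. The preimages of these points under $J$, together with $0$, form a $(k+1)$-grid $t'$. Then
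$$\lfloor V\rfloor_t\le J(\lfloor X_{k+1}\rfloor_{t'})+\sigma\mathbf 1\{X_{k+1}<1-\tfrac1{2\sigma}\}.$$
Theorem 3.1 and (10) give $R_k(V)\le1+\varepsilon_k$, with $0\le\varepsilon_k=o(g_k)$.

Let $Q^\circ$ be the law of $V/(1+\varepsilon_k)$. Let $Q$ be the law of the same variable after reweighting by $W/\mathbb E[W]$, where $W=1+(1-1/\sigma)(V-1)$.

When $X_{k+1}=1+z$ is near one, $V=1+\sigma z$ and $W=1+(\sigma-1)z$. Since $g_{k+1}\sim g_k$, expansion (11) gives
$$\begin{aligned}\mathbb E[W]&=1+2(\sigma-1)g_k+o(g_k),\\ \mathbb E[W\log W]&=\big(2(\sigma-1)+(\sigma-1)^2\big)g_k+o(g_k),\\ \mathbb E[W\log V]&=\sigma^2g_k+o(g_k).\end{aligned}$$
Hence $\mathbb E_Q[\log X]=\sigma^2g_k+o(g_k)$, so $(\mathcal M_c,\{Q\})\in\mathcal C(g,c)$ for large $k$. By Proposition 2.1(iii),
$$G_k\le D_{\rm KL}(Q\|Q^\circ)=\frac{\mathbb E[W\log W]}{\mathbb E[W]}-\log\mathbb E[W]=(\sigma-1)^2g_k+o(g_k).$$
Let $\sigma\downarrow\max(s,1)$.

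**Step 3: Lower bound for composite alternatives.** By Proposition 3.3,
$$\pi\sqrt{2/g}=(1+o(1))\,2k/s.\tag{13}$$
Let $s>2$, fix $\nu\in(0,1-2/s)$, and put $\eta=(1-\nu)g$. Define $w_0=-\infty$ and $w_{i+1}=\eta+F_\nu(w_i)$. By Lemma A.2 and (13), the first index with $w_n>\log c$ is
$$n=(1+o(1))\frac{2k}{s(1-\nu)}.$$
This is less than $k$ for large $k$.

For the grid $t=\{0,e^{w_1},\dots,e^{w_{n-1}}\}$, the recursion gives $\ell_\nu(\lfloor x\rfloor_t)\ge\nu(\log x-\eta)$ on $(0,c]$. The growth rate of $\psi_{\nu,t}(E)$ is thus at least $\nu(g-\eta)=\nu^2g$. Let $\nu\uparrow1-2/s$.

**Step 4: Upper bound for composite alternatives.** Suppose that $G_k(\mathcal M_c,\mathcal A_{g,c})\ge\nu_0^2g$ for infinitely many $k$, where $\nu_0>0$. Since $G=g$ for this problem, $\nu_0\le1$. It suffices to show that $\nu_0\le1-2/s$. Fix $\nu\in(0,\nu_0)$, and work along this subsequence.

Proposition 2.1(ii) gives a $k$-staircase with growth rate at least $\nu\nu_0g$. Multiply its parameter $\lambda$ by $\nu/\nu_0$. By concavity of the logarithm, the new staircase has growth rate at least $\nu^2g$, and now $\lambda\le\nu/\nu_0<1$. By Lemma A.1,
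$$\ell_\lambda(\lfloor x\rfloor_t)\ge\nu^2g+\beta(\log x-g),\qquad0<x\le c.\tag{14}$$

The left side is at most $\lambda(x-1)$. Taking $x=1$ gives $\beta\ge\nu^2$, and taking $x=e^{\pm\sqrt g}$ gives $\beta=\lambda+O(\sqrt g)$. For large $k$, both $\beta$ and $\lambda$ therefore lie in a fixed compact subinterval of $(0,1)$, and
$$\zeta:=\log\frac{\beta(1-\lambda)}{\lambda(1-\beta)}\to0.$$
A direct calculation gives
$$\ell_\lambda(e^{\zeta+w})=\beta\zeta-\mathrm{kl}(\beta\|\lambda)+\beta F_\beta(w).$$
Since $\mathrm{kl}\ge0$, inequality (14) implies
$$\log x-\zeta\le\eta+F_\beta(\log\lfloor x\rfloor_t-\zeta),\qquad\eta:=(1-\nu^2/\beta)g\ge0.$$

Define $w_0=-\infty$ and $w_{i+1}=\eta+F_\beta(w_i)$. Induction along the grid, as in the proof of Theorem 4.1(ii), gives $w_k\ge\log c-\zeta>\frac12\log c$ for large $k$. This forces $\eta>0$, because otherwise all iterates are negative.

Finally, $(1-\beta)(1-\nu^2/\beta)\le(1-\nu)^2$. Lemma A.2 and (13) yield
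$$k\ge\pi\sqrt{\frac2{(1-\beta)\eta}}-O(1)\ge(1-o(1))\frac{2k}{s(1-\nu)}.$$
Thus $\nu\le1-2/s$. Let $\nu\uparrow\nu_0$. ∎

## B Counterexamples on finite sample spaces

**Proof of Proposition 6.1.**

**Step 1: Discretization.** By (5), $\mathbb E[\log X_k]=g_k$ and $\mathbb E[1/X_k]<1$. Round $X_k$ down to a sufficiently fine and long finite grid containing $a_k$, and multiply by $1-\delta$ for a small $\delta>0$. By dominated convergence, the resulting variable $V$ satisfies $\mathbb E[\log V]>g$ and $\mathbb E[1/V]<1$. Since $R_k$ is monotone and positively homogeneous, $R_k(V)\le1-\delta$.

Take $0<\varepsilon<\min(\delta,\min V)$. Obtain $Y$ from $V$ by replacing it with $\varepsilon$ on an independent event of probability
$$p=\frac{1-\mathbb E[1/V]}{1/\varepsilon-\mathbb E[1/V]}=O(\varepsilon).$$
For small $\varepsilon$,
$$\mathbb E[1/Y]=1,\qquad\mathbb E[\log Y]>g,\qquad R_k(Y)\le1-\delta.$$

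**Step 2: Part (i).** Let $S$ be the support of $Y$. Test the law of $Y$ against the null consisting of all distributions on $S$ with mean at most one. The identity function shows that $G>g$.

Let $\psi$ be an e-variable with at most $k$ values. Let $Y'$ be the smallest point in the level set of $\psi$ containing $Y$. The minima of the level sets, with $\varepsilon$ replaced by $0$, form a $k$-grid $t$. We have $Y'\le\lfloor Y\rfloor_t+\varepsilon$, so $\mathbb E[Y']<1$.

The law of $Y'$ therefore belongs to the null. Hence $\mathbb E[\psi(Y)]=\mathbb E[\psi(Y')]\le1$, and Jensen's inequality gives $G_k=0$.

**Step 3: Part (ii).** On $S\times\{0,1\}$, let $Q$ be the law of $(Y,B)$, where $B$ given $Y$ is Bernoulli with parameter $Y/(1+Y)$. Define a probability measure by $dP^*=Y^{-1}dQ$, and take
$$\mathcal P_0=\{P:\mathbb E_P[Y]\le1,\ P(B=1)\le P^*(B=1)\}.$$
Then $P^*\in\mathcal P_0$, and $Y=dQ/dP^*$ is an e-variable. Since $Q$ has full support, $Y$ is the unique log-optimal e-variable.

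For any $\psi$ with at most $k$ values, construct $Y'$ as in Step 2. The law of $(Y',0)$ belongs to $\mathcal P_0$. So if $\psi(Y)$ is an e-variable, its growth rate is at most zero.

On the other hand, $\mathbb E[1-1/Y]=0$ gives
$$Q(B=1)-P^*(B=1)=\mathbb E\left[\Big(1-\frac1Y\Big)\Big(\frac Y{1+Y}-\frac12\Big)\right]>0.$$
The two-valued e-variable $1-\lambda+\lambda B/P^*(B=1)$ therefore has positive growth rate for small $\lambda>0$.

Both nulls are polytopes. Replacing each by its finitely many vertices leaves the set of e-variables unchanged. ∎
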